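# Caching and Delivery of Correlated Contents over Gaussian Broadcast Channels: A Constant-Factor Characterization and the Price of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cache-aided delivery of correlated files over a $K$-user Gaussian broadcast channel (BC) is studied. Each subset of the files shares an independent subfile of arbitrary size. The caches are of equal size, the channel gains are known at placement, and every demand combination must be served. A linear program is shown to determine the minimum delivery time within an absolute constant factor, for every such library and all gains, cache sizes and transmit powers. The minimum energy is determined within the same factor. The lower bound allows arbitrary coded placement. It is matched, at the same cache size and power, by uncoded placement with piggyback coding. Joint cache-channel coding is shown to be necessary for such a result: the worst-case loss in delivery time of the best scheme that separates caching from channel coding is $\Theta\big(\sqrt{\log K/\log\log K}\big)$. A loss of this order also occurs in energy, even for symmetric libraries and unlimited bandwidth.

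## I. Introduction

Coded caching turns the storage at user devices into multicasting opportunities [2], [3]. For independent files and an error-free shared link, the optimal delivery rate is known within a factor of 2.00884 [4]. A wireless system departs from this setting in two ways: its files may overlap, and its users see channels of different strengths.

Overlapping files have mostly been studied over the shared link. Gray-Wyner based schemes for two and three files are analyzed in [5]. In the model of [6], every subset of files shares a subfile whose size depends only on the cardinality of the subset. For libraries with a single such cardinality, [7] finds the optimal load under uncoded placement in several regimes.

Unequal channels have mostly been studied with independent files. Bounds on the transmit power are given in [8], where the lower bound assumes uncoded placement. For equal gains, the minimum energy is approximated in [9]. At high signal-to-noise ratio (SNR), the delivery time is known within a constant factor [10], which is reduced to 2.01 in [11]. These results are achieved by *separation*: coded messages are formed first, and then sent with a channel code that ignores the caches. Piggyback coding [12], [13], which is related to Slepian-Wolf coding over BCs [14], instead lets a receiver use its cache in channel decoding.

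Yang, Hassanzadeh, Gündüz and Erkip [1] combined the two settings and asked for the minimum power needed to deliver correlated contents over a Gaussian BC. They gave a separation-based scheme, and a piggyback scheme for caches no larger than one subfile. Their lower bound assumes uncoded placement, and it vanishes once a cache can hold one file. They left open the problem of a tight bound for general placement.

In this paper, we solve their problem up to a constant factor in the delivery time, or equivalently in the file rate. We also remove the symmetry assumption on the subfile sizes. As in [1], the caches are equal, the gains are known at placement, and the demand is the worst case.

* We give a linear program whose value $T_{LP}$ satisfies $T_{LP}/2128\le T^*\le T_{LP}$, where $T^*$ is the minimum delivery time (Theorems 1 and 2). Both bounds are at the same cache size and power. The constant is not optimized. In particular, coded placement gains at most a constant factor.
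* We show that the worst-case loss of separation is $\Theta(\sqrt{\log K/\log\log K})$ (Theorem 3). The loss already occurs in the symmetric model of [1]. Hence no noiseless caching scheme, followed by superposition coding, is order-optimal for that model.

The second result has a simple cause. Weak users must spend their caches on widely shared content. Strong users can receive part of that content by piggybacking, at almost no cost in energy, and use the freed memory for coded multicasting of the rest.

The lower bound converts an arbitrary code into a feasible point of the linear program. It uses the genie-aided chain for degraded BCs of [13]. It also uses subset entropy inequalities, which were applied to caching in [15] and [4]. The scheme uses the decentralized delivery of [3], and follows [1] in piggybacking content that weaker users have cached.

Section II describes the model, and Section III proves the lower bound. Section IV presents the scheme, Section V determines the price of separation, and Section VI concludes.

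*Notations:* We write $[k]=\{1,\dots,k\}$ and $C(x)=\frac12\log_2(1+x)$. Entropies and mutual informations are in bits and are **divided by the length parameter $n$**. Terms $o(1)$ vanish as $n\to\infty$ with all other parameters fixed.

## II. System Model

For each nonempty $\mathcal S\subseteq[N]$, let $\overline W_{\mathcal S}$ be a subfile of $\lfloor nR_{\mathcal S}\rfloor$ bits, where $R_{\mathcal S}\ge0$ is arbitrary. All bits are independent and uniform, and together they form the library $\mathbf W$. File $i$ is
$$W_i=\{\overline W_{\mathcal S}: i\in\mathcal S\}.$$
Let $\mathbf R=(R_{\mathcal S})$. The library is *symmetric* if $R_{\mathcal S}$ depends only on the cardinality of $\mathcal S$, which is called its commonness level.

In the placement phase, user $k\in[K]$ stores an arbitrary function $Z_k$ of the library, of at most $nM$ bits. In the delivery phase, a demand vector $\mathbf d\in[N]^K$ is revealed to all parties. The server sends a codeword $X=X(\mathbf W,\mathbf d)$ of length $\lfloor nT\rfloor$ and average power at most $P>0$. User $k$ receives
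$$Y_k=h_kX+\xi_k,\qquad 0<h_1^2\le\dots\le h_K^2,$$
where $\xi_k$ has independent $\mathcal N(0,1)$ entries. It estimates $W_{d_k}$ from $(Y_k,Z_k,\mathbf d)$. The whole code may depend on the gains and on $P$.

**Definition 1.** The triple $(M,P,T)$ is *achievable* if there is a sequence of codes whose error probability vanishes for every user and every demand vector. We denote by $T^*(M,P)$ and $P^*(M,T)$ the infimum of the achievable $T$ and $P$, respectively. The minimum energy is $\mathcal E^*(M)=\inf_P P\,T^*(M,P)$.

**Remark 1.** The model of [1] is the symmetric case with $T=1$. Multiplying $T$ by a constant is equivalent to dividing $\mathbf R$ and $M$ by that constant.

We will use the following known results.

**Proposition 1** [16]. *Rates $\rho_1,\dots,\rho_K\ge0$ per channel use belong to the capacity region of the Gaussian BC if and only if*
$$\sum_{k=1}^K\frac{2^{2\rho_k}-1}{h_k^2}\prod_{j<k}2^{2\rho_j}\le P. \tag{1}$$
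*This region is convex. It is achieved by superposition coding, in which user $k$ decodes messages $1,\dots,k$.*

**Proposition 2.**

*(a) (Han's inequality [17].) Let $\mathcal T_t$ be a uniformly random $t$-subset of a finite index set. For discrete random variables $(Z_k)$ and $A$, the quantity $\frac1t\,\mathbb E\,H(Z_{\mathcal T_t}\mid A)$ is nonincreasing in $t$.*

*(b) ([18].) Let $X$ be a random vector with finite second moment, and $\xi$ an independent standard Gaussian vector. Then $I(X;\sqrt g\,X+\xi)$ is concave in $g\ge0$.*

## III. Lower Bound

### A. Preliminaries

We first group the users by their capacities. For $m\in\mathbb Z$, let $\Gamma_m=4^m/2$. *Class $m$* consists of the users with
$$\Gamma_m\le C(h_k^2P)<4\Gamma_m .$$
Let $\mathcal M$ be the set of nonempty classes, and let $k_m$ be the number of users in the classes up to and including $m$. Thus class $m$ is $\{k_{m-1}+1,\dots,k_m\}$. The classes $m<0$ contain exactly the users with SNR below one.

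For a nonnegative sequence $a=(a_m)_{m\in\mathbb Z}$, define the norm
$$\|a\|=\max\Big\{\sum_{m<0}\frac{a_m}{\Gamma_m},\ \sup_{m\ge0}\frac{a_m}{\Gamma_m}\Big\}.$$
Sequences defined only on $\mathcal M$ are extended by zero. For $j\ge0$, we have $\Gamma_m=4^j\Gamma_{m-j}$, and therefore
$$\big\|(a_{m-j})_m\big\|\le4^{-j}\|a\|,\qquad \Big\|\Big(\sum_{i\le m}a_i\Big)_m\Big\|\le\frac43\|a\|. \tag{2}$$
The next lemma, proved in Appendix A, shows that this norm describes the channel up to constants.

**Lemma 1.**

*(a) Suppose that $a$ is supported on $\mathcal M$ and $3\|a\|\le T$. Assign rate $a_m/T$ to the weakest user of each class $m$, and rate zero to the other users. Then (1) holds.*

*(b) Fix a code and a demand vector. Let $Q_0,\dots,Q_K$ be functions of the library, each of which determines the previous one. For $m\in\mathcal M$, put $a_m=I(Q_{k_m};Y_{k_m}\mid Q_{k_{m-1}})$. Then $\|a\|\le6T$.*

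A *portion* is a nonnegative vector $u=(u_{\mathcal S})$, which specifies an amount taken from each subfile. Its *size* and *width* are
$$|u|=\sum_{\mathcal S}u_{\mathcal S},\qquad w(u)=\max_{i\in[N]}\sum_{\mathcal S\ni i}u_{\mathcal S}.$$
Portions are compared coordinatewise. A set $A$ of library bits defines a portion, by counting its bits in each subfile and dividing by $n$. This defines $|A|$ and $w(A)$. Inside an entropy, $A$ denotes the values of these bits, so that $H(A)=|A|$.

Define
$$T_{LP}(M,P)=\min\ 3\big(\beta+\|r\|\big).$$
The minimum is over numbers $\beta,r_m\ge0$ and portions $u,v_m,e_m,\lambda_{m,1},\dots,\lambda_{m,k_m}$ such that, for all $m\in\mathcal M$ and all $m'\in\mathcal M$ with $m'\le m$,
$$|u|\le M,\qquad v_{m'}\le v_m\le u,\qquad w(v_m)\le\beta\Gamma_m, \tag{3a}$$
$$u+e_m+\sum_{s=1}^{k_m}\lambda_{m,s}=\mathbf R, \tag{3b}$$
$$|u|-\frac{|v_m|}2+\sum_{s=1}^{k_m-1}\frac{|\lambda_{m,s}|}{s+1}\le M, \tag{3c}$$
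$$r_m\ge|e_m|+\sum_{s=1}^{k_m}w\big(\lambda_{m,s}+\dots+\lambda_{m,k_m}\big). \tag{3d}$$
Since $w$ and $\|\cdot\|$ are maxima of linear functions, this is a linear program. It is feasible, as we may take $e_m=\mathbf R$ and all other portions zero.

In the scheme of Section IV, $u$ is a *core* that is common to all caches. Class $m$ *releases* the part $v_m$ of the core, and keeps only half of it. The portion $e_m$ is multicast to the class without coding. A fraction $1/(s+1)$ of the *layer* $\lambda_{m,s}$ is cached, except that the last layer is not cached at all.

### B. The bound

**Theorem 1.** *For every library of Section II, all gains, and all $M\ge0$ and $P>0$,*
$$T^*(M,P)\ge\frac{T_{LP}(M,P)}{2128}.$$
*No restriction is placed on the caching functions.*

*Proof.* Fix a sequence of codes that achieves $(M,P,T)$. From the code with length parameter $n$, we construct a feasible point of (3) with objective at most $2128\,T+o(1)$.

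**Step 1: The core.** Fano's inequality, applied to a demand with $d_k=i$, gives
$$H(W_i\mid Z_k)\le T\,C(h_k^2P)+o(1)\qquad\text{for all }i,k. \tag{4}$$
Fix a total order $\prec$ on the subfiles. For a set $A$ of library bits, let $A_{\mathcal S}$ be its bits in $\overline W_{\mathcal S}$, and define the portion
$$\alpha_{\mathcal S}(A,k)=H\big(A_{\mathcal S}\,\big|\, Z_k,\ (A_{\mathcal S'})_{\mathcal S'\prec\mathcal S}\big)\le|A_{\mathcal S}|.$$
Then
$$|\alpha(A,k)|=H(A\mid Z_k),\qquad w(\alpha(A,k))\le T\,C(h_k^2P)+o(1). \tag{5}$$
The equality is the chain rule. For the inequality, sum over $\mathcal S\ni i$ and drop from each conditioning the sets $\mathcal S'$ that do not contain $i$. This bounds the sum by $H(A\cap W_i\mid Z_k)$, and (4) applies.

Let $U$ contain the first $\big\lfloor n\big(|\overline W_{\mathcal S}|-\alpha_{\mathcal S}(\mathbf W,1)\big)\big\rfloor$ bits of each subfile $\overline W_{\mathcal S}$, and let $u$ be its portion. By (5),
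$$|u|\le I(\mathbf W;Z_1)\le M,\qquad \delta_0:=w(\mathbf W\setminus U)\le T\,C(h_1^2P)+o(1). \tag{6}$$

In each nonempty class, choose a user $k$ that maximizes $H(U\mid Z_k)$. Let $v_m$ be the coordinatewise maximum of the portions $\alpha(U,k)$ of the chosen users in the classes up to $m$. The $v_m$ are nondecreasing and at most $u$. Moreover,
$$w(v_m)\le\sum_{i\le m}4T\Gamma_i+o(1)=\tfrac{16}3T\Gamma_m+o(1).$$
Hence (3a) holds with $\beta=\frac{16}3T+o(1)$.

Put $x_m=M-|u|+|v_m|$, which is nondecreasing in $m$. For every $k\le k_m$,
$$H(Z_k\mid U)=H(Z_k)-|u|+H(U\mid Z_k)\le x_m. \tag{7}$$
Thus $x_m$ bounds the memory that these users spend outside the core.

**Step 2: Sorting the remaining bits.** Let $\pi$ be uniform among the permutations of $[K]$ that map each class to itself. Write $Z^s=(Z_{\pi(1)},\dots,Z_{\pi(s)})$, and let $\mathbb E$ denote the average over $\pi$. Starting from $F_0=U$, do the following for $s=1,\dots,K$.

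1. Choose a set $L_s\subseteq\mathbf W\setminus F_{s-1}$ that is maximal under inclusion subject to
$$\mathbb E\,I(L_s;Z^s\mid F_{s-1})\ge\tfrac12|L_s|. \tag{8}$$
 Such a set exists, because the empty set satisfies (8).
2. Let $\delta_s=w\big(\mathbf W\setminus(F_{s-1}\cup L_s)\big)$, and let file $i_s$ attain this width.
3. Put $E_s=W_{i_s}\setminus(F_{s-1}\cup L_s)$ and $F_s=F_{s-1}\cup L_s\cup E_s$.

These sets and files do not depend on the realization of $\pi$. We have $|E_s|=\delta_s$ and $\delta_0\ge\delta_1\ge\dots\ge\delta_K$. Furthermore,
$$\mathbb E\,H(E_s\mid F_{s-1},L_s,Z^s)\ge\tfrac12\delta_s. \tag{9}$$
Indeed, if (9) failed, then $E_s$ would be nonempty, and by the chain rule $L_s\cup E_s$ would satisfy (8). This contradicts maximality.

**Step 3: The caches limit the sets $L_s$.** We claim that, for every $m\in\mathcal M$,
$$\sum_{s=1}^{k_m}\frac{|L_s|}{\max\{s,k_{m-1}\}}\le4x_m. \tag{10}$$
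Let $p=k_{m-1}$ and $A=(Z_1,\dots,Z_p)$. For $s\le p$, the variable $Z^s$ is a function of $A$. For $s=p+t\le k_m$, it consists of $A$ and $Z_{\mathcal T_t}$, where $\mathcal T_t$ is a uniform $t$-subset of class $m$. Thus (8) gives
$$\tfrac12|L_s|\le I(L_s;A\mid F_{s-1})+\mathbb E\,I(L_s;Z_{\mathcal T_{s-p}}\mid A,F_{s-1}), \tag{11}$$
where the second term is absent for $s\le p$.

The first term is at most $H(A\mid F_{s-1})-H(A\mid F_s)$. By (7), these terms sum to at most $H(A\mid U)\le px_m$. After division by $\max\{s,p\}$, they therefore contribute at most $x_m$.

For the second term, define $\phi_t(F)=\frac1t\mathbb E\,H(Z_{\mathcal T_t}\mid A,F)$, with $\phi_t=0$ when $t$ exceeds the size of the class. For $s=p+t$, Proposition 2(a) gives
$$\frac1s\,\mathbb E\,I(L_s;Z_{\mathcal T_t}\mid A,F_{s-1})\le\phi_t(F_{s-1})-\phi_t(F_s)\le\phi_t(F_{s-1})-\phi_{t+1}(F_s).$$
The sum over $t$ telescopes to $\phi_1(F_p)$, which is at most $x_m$ by (7). Adding the two contributions in (11) proves (10).

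**Step 4: The channel limits the widths $\delta_s$.** For a fixed $\pi$, consider the demand vector with $d_{\pi(s)}=i_s$ for all $s$. Put $Q_0=U$ and
$$Q_s=(U,Z^s,W_{i_1},\dots,W_{i_s}).$$
Let $s$ belong to class $m$. The output of user $\pi(s)$ can be simulated from $Y_{k_m}$ with independent noise. Fano's inequality therefore gives $H(W_{i_s}\mid Y_{k_m},Z_{\pi(s)})=o(1)$. Since $F_{s-1}$ contains $U,W_{i_1},\dots,W_{i_{s-1}}$,
$$\begin{aligned}H(E_s\mid F_{s-1},L_s,Z^s)&\le H(W_{i_s}\mid Q_{s-1},Z_{\pi(s)})\\&\le I(W_{i_s};Y_{k_m}\mid Q_{s-1},Z_{\pi(s)})+o(1)\\&\le I(Q_s;Y_{k_m}\mid Q_{s-1})+o(1).\end{aligned}$$
Summed over class $m$, the mutual informations in the last line give the quantity $a_m$ of Lemma 1(b).

Now average over $\pi$. By (9), Lemma 1(b) and the convexity of the norm, the sequence of class sums $\sum_{s=k_{m-1}+1}^{k_m}\delta_s$ has norm at most $12T+o(1)$. By (6), adding $\delta_0$ to the entry of the weakest class increases the norm by at most $4T+o(1)$. Define $D_m=\sum_{s=0}^{k_m}\delta_s$ if $k_m\ge1$, and $D_m=0$ otherwise. Then (2) gives
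$$\|D\|\le\tfrac{64}3T+o(1). \tag{12}$$

**Step 5: A feasible point.** Fix $m\in\mathcal M$ and write $k=k_m$. For $s\in[k]$, define
$$\sigma(s)=\min\big\{2^{m-i+4}\max\{s,k_{i-1}\}:\ i\in\mathcal M,\ i\le m,\ k_i\ge s\big\}.$$
This function is nondecreasing. If $s$ is in class $i$, then $\sigma(s)\le2^{m-i+4}s$.

For $s\le k$, assign $L_s$ to layer $\min\{\sigma(s),k\}$. Assign $\mathbf W\setminus F_k$ to layer $k$. This defines $\lambda_{m,1},\dots,\lambda_{m,k}$. Let $e_m$ be the portion of $E_1\cup\dots\cup E_k$, plus the rounding remainders $R_{\mathcal S}-\lfloor nR_{\mathcal S}\rfloor/n$. Then (3b) holds, and $|e_m|\le D_m+o(1)$.

By (10), the sum in (3c) is at most
$$\sum_{s\le k}\frac{|L_s|}{\sigma(s)}\le\sum_{i\in\mathcal M,\ i\le m}2^{-(m-i+4)}\sum_{s\le k_i}\frac{|L_s|}{\max\{s,k_{i-1}\}}\le\frac{x_m}2 .$$
Since $|u|\le M$, we have $x_m/2\le M-|u|+|v_m|/2$. This proves (3c).

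It remains to bound the right side of (3d). For $t\in[k]$, let $s_t$ be the least $s$ with $\sigma(s)\ge t$, or $k+1$ if there is none. Layers $t,\dots,k$ are disjoint from $F_{s_t-1}$. Their combined width is therefore at most
$$\delta_{s_t-1}=\delta_k+\sum_{s\le k:\ \sigma(s)\ge t}(\delta_{s-1}-\delta_s).$$
The sum of these widths over $t\in[k]$ is at most $k\delta_k+\sum_{s\le k}\sigma(s)(\delta_{s-1}-\delta_s)$. Split this expression by classes, and use the identity
$$k_i\delta_{k_i}+\sum_{s=1}^{k_i}s(\delta_{s-1}-\delta_s)=\sum_{s=0}^{k_i-1}\delta_s\le D_i ,$$
in which every term is nonnegative. It follows that (3d) holds with some
$$r_m\le D_m+16\sum_{j\ge0}2^jD_{m-j}+o(1).$$
By (2) and (12), $\|r\|\le33\|D\|+o(1)\le704\,T+o(1)$. Consequently,
$$T_{LP}(M,P)\le3\big(\tfrac{16}3+704\big)T+o(1)=2128\,T+o(1).$$
Letting $n\to\infty$ completes the proof. ∎

## IV. Uncoded Placement and Joint Encoding

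We begin with a small example of the mechanism.

**Example 1.** Let $N=K=3$. Each file consists of a common-to-all subfile of rate $3$ and a private subfile of rate $1$, and $M=3$. User 1 caches the common subfile. Users 2 and 3 cache the first and the second half, respectively, of all four subfiles.

For $\mathbf d=(1,2,3)$, user 1 needs $\overline W_{\{1\}}$. Users 2 and 3 need an XOR of private halves, of rate $1/2$, and the XOR of the two common halves, of rate $3/2$. User 1 already knows the second XOR. If $C(h_2^2P)\ge\frac52C(h_1^2P)$, one codeword can carry both this XOR and $\overline W_{\{1\}}$ in the time needed for $\overline W_{\{1\}}$ alone. Serving the two strong users then costs an additional rate of only $1/2$.

With many classes, each class releases a different part of the core. Messages must then be scheduled so that a listener knows every simultaneous message intended for a stronger class.

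### A. Preliminaries

The first lemma is a variant of the decentralized delivery of [3].

**Lemma 2.** *Suppose that each user of a group caches each bit of a set independently, with a probability that may depend on the bit and is at least $q>0$. Each user requests at most $na$ of these bits, chosen independently of the placement. With high probability, all requests can be served by one message of rate $a(1-q)/q+o(1)$ that is a function of the requested bits.*

*Proof.* Let the group have $k$ users. For each user and each bit that it requests, randomly thin the set of users caching that bit, so that each user remains in it independently with probability $q$. For each nonempty set $\mathcal T$ of users and each $j\in\mathcal T$, form the string of bits requested by $j$ whose thinned set is $\mathcal T\setminus\{j\}$. Send the zero-padded XOR of these strings over $j\in\mathcal T$. Each member of $\mathcal T$ knows the other strings, and recovers its own. By the law of large numbers, the total rate is at most
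$$a\sum_{t=1}^k\binom kt q^{t-1}(1-q)^{k-t+1}+o(1)\le a\,\frac{1-q}q+o(1).\qquad∎$$

The second lemma is the piggyback principle [12]–[14].

**Lemma 3.** *A tuple of messages can be sent in $\lfloor n\tau\rfloor$ channel uses with power $P$ so that it is reliably decoded by every user $k$ whose unknown messages have total rate below $\tau\,C(h_k^2P)$.*

*Proof.* Index one random Gaussian codebook by the whole tuple. Each user searches only among the codewords that agree with the messages it knows, and the point-to-point random coding bound applies. Averaged over the codebook, this bound is the same for every value of the tuple. The messages therefore need not be independent or uniform. ∎

### B. Proposed Scheme

Fix a feasible point of (3). Choose nested sets of bits $V_m\subseteq U$ with portions $v_m$ and $u$. For an empty class, put $V_m=V_{m-1}$, with $V_m=\emptyset$ below the weakest class. For each $m\in\mathcal M$, partition $\mathbf W\setminus U$ into sets $E^{(m)},L_{m,1},\dots,L_{m,k_m}$ according to (3b). Rounding changes all sizes by $o(1)$.

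**1) Placement Phase.** A user in class $m$ stores:

* all of $U\setminus V_m$;
* each bit of $V_m$ with probability $1/2$;
* each bit of $L_{m,s}$ with probability $1/(s+1)$, for $s<k_m$.

All choices are independent. By (3c), the user stores at most $nM+o(n)$ bits with high probability. Any excess is removed from the cache and sent during delivery, at vanishing cost. Since there are finitely many demand vectors, we can fix one realization of all random choices that works for all of them.

**2) Delivery Phase.** The bits outside the core and those inside it are delivered in turn.

*Bits outside the core.* Consider class $m$. Write $k=k_m$, $\omega_s=w(\lambda_{m,s}+\dots+\lambda_{m,k})$ and $\omega_{k+1}=0$. Each user lists the bits of its requested file that lie in the layers, in order of decreasing layer index. At most $n\omega_{s+1}$ of these lie in layers above $s$. Hence the list positions in $(n\omega_{s+1},n\omega_s]$ hold only bits from layers $1,\dots,s$.

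For $s<k$, these bits are cached with probability at least $1/(s+1)$, so Lemma 2 serves them at rate $s(\omega_s-\omega_{s+1})$. The first $n\omega_k$ positions of all lists are sent uncoded, at rate at most $k\omega_k$. Together with $E^{(m)}$, the message for class $m$ has rate at most
$$|e_m|+\sum_{s=1}^ks(\omega_s-\omega_{s+1})+o(1)=|e_m|+\sum_{s=1}^k\omega_s+o(1)\le r_m+o(1). \tag{13}$$
By Lemma 1(a) and Proposition 1, all these messages can be delivered in any time larger than $3\|r\|$.

*Bits in the core.* For $m\in\mathcal M$ and $j\ge0$, apply Lemma 2 with $q=1/2$ to the requests of class $m$ in the set $V_{m-j}\setminus V_{m-j-1}$. Call the resulting message $\Pi_{m,j}$. It has two properties:

* By (3a), its rate is at most $\beta\Gamma_{m-j}+o(1)$.
* Every user in a class below $m-j$ can compute it, because that user stores all of $U\setminus V_{m-j-1}$.

For each $j\ge0$ and each residue $c$ modulo $j+1$, use one time slot to send the tuple
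$$\big(\Pi_{m,j}:\ m\in\mathcal M,\ m\equiv c\ \ (\mathrm{mod}\ j+1)\big)$$
by Lemma 3. Only finitely many of these slots are nonempty.

Consider a user of class $m$ in a slot that contains $\Pi_{m,j}$. Any stronger class $m'$ served in that slot has $m'-j>m$, so the user knows $\Pi_{m',j}$. The messages that it does not know have total rate at most
$$\beta\sum_{m'\le m}\Gamma_{m'-j}+o(1)=\tfrac43\,4^{-j}\beta\,\Gamma_m+o(1).$$
Its capacity is at least $\Gamma_m$, so any slot duration larger than $\frac43 4^{-j}\beta$ suffices. All requested core bits are therefore delivered in any time larger than
$$\frac43\beta\sum_{j\ge0}(j+1)4^{-j}=\frac{64}{27}\beta\le3\beta .$$

### C. Achievable delivery time, power and energy

Adding the durations of the two parts proves the following.

**Theorem 2.** *For every library of Section II, all gains, and all $M\ge0$ and $P>0$, we have $T^*(M,P)\le T_{LP}(M,P)$. This bound is achieved with uncoded placement.*

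**Corollary 1.** *Let $P_{LP}(M,T)=\inf\{P:T_{LP}(M,P)<T\}$ and $\mathcal E_{LP}(M)=\inf_PP\,T_{LP}(M,P)$. For every $T>0$ and $c>2128$,*
$$P_{LP}(M,cT)\le P^*(M,T)\le P_{LP}(M,T),\qquad \frac{\mathcal E_{LP}(M)}{2128}\le\mathcal E^*(M)\le\mathcal E_{LP}(M).$$

*Proof.* If $T_{LP}(M,P)<T$, then $(M,P,T)$ is achievable by Theorem 2. If $(M,P,T)$ is achievable, then $T_{LP}(M,P)<cT$ by Theorem 1. For the energy, multiply both theorems by $P$ and take the infimum. ∎

**Remark 2.** In the bounds on $P^*$, the constant multiplies the delivery time. We do not claim a constant ratio of powers at a fixed delivery time.

## V. The Price of Separation

**Definition 2.** A code is *separate* if it has the following form. For each demand $\mathbf d$, the server forms messages $B_1,\dots,B_K$ of at most $n\rho_1(\mathbf d),\dots,n\rho_K(\mathbf d)$ bits, where the rates $\rho_k(\mathbf d)/T$ satisfy (1). User $k$ reconstructs its file from $(B_1,\dots,B_k,Z_k,\mathbf d)$. The caches and messages may be arbitrary functions of the library. We denote by $T_{\rm sep}(M,P)$ the infimum of the delivery times achieved by separate codes.

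This class includes the superposition schemes of [8] and [1, Sec. IV].

**Theorem 3.** *Let $G\ge2$ be an integer.*

*(a) For every library of Section II, all gains, and all $M$ and $P$,*
$$T_{\rm sep}(M,P)\le\frac43\max\Big\{2G,\ \frac{1+\log_GK}G\Big\}\,T_{LP}(M,P).$$

*(b) If $K\ge2(4G)^{G^2}$, there are a symmetric library, channel gains and a cache size $M$ such that $T^*(M,1)\le30$, while every triple $(M,P,T)$ achieved by separate codes has $PT\ge G/4$.*

*Consequently, the supremum of $T_{\rm sep}/T^*$ over all $K$-user systems with $T^*>0$ is*
$$\Theta\Big(\sqrt{\log K/\log\log K}\Big)\qquad\text{as }K\to\infty .$$

*Proof.* Parts (a) and (b) are proved in Appendix B. For the upper bound on the supremum, take $G=\lceil\sqrt{\log K/\log\log K}\,\rceil$ in (a), so that $\log_GK=O(G^2)$, and apply Theorem 1. For the lower bound, take the largest $G$ allowed in (b), which is of the same order. ∎

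The bound in (b) holds for every $T$. Separation therefore loses a factor of at least $G/120$ in energy, however much bandwidth it uses.

**Remark 3.** An unbounded loss requires low SNR, and it disappears with additional memory. If $h_1^2P\ge1$, append the requested bits of $V_m$ to the message for class $m$, using Lemma 2. The norm is then a maximum, so it grows by at most $\beta$, and $T_{\rm sep}(M,P)\le T_{LP}(M,P)$. At any SNR, storing the whole core needs at most $|v_m|/2\le M/2$ of additional memory. Hence $T_{\rm sep}(3M/2,P)\le T_{LP}(M,P)$.

## VI. Conclusions

We have determined the minimum delivery time and energy for arbitrarily overlapping contents over a Gaussian BC with equal caches, within an absolute constant factor. Uncoded placement suffices for this. Separate cache and channel coding does not, and its worst-case loss in delivery time grows as $\sqrt{\log K/\log\log K}$. Our constant is large, and the examples for the loss use many users and files. Reducing the constant, and treating unequal caches or gains that are unknown at placement, remain open.

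## Appendix A: Proof of Lemma 1

(a) Serve the classes $m<0$ one at a time. This takes a fraction at most $\sum_{m<0}a_m/(T\Gamma_m)\le1/3$ of the channel uses.

In the remaining two thirds, use superposition coding with rate $\Gamma_m/2$ for each nonempty class $m\ge0$. This gives an overall rate of $\Gamma_m/3\ge a_m/T$. Users of class $m$ have $h_k^2P\ge2^{2\Gamma_m}-1$, so the power required by (1) is at most
$$P\sum_{m\ge0}\frac{2^{\Gamma_0+\dots+\Gamma_{m-1}}}{2^{\Gamma_m}+1}\le P\Big(0.42+0.29+0.03+\sum_{m\ge3}2^{-2\Gamma_m/3}\Big)<P .$$
The claim follows from the convexity of the capacity region.

(b) Write $\mathcal M=\{m_1<\dots<m_q\}$, and let $g_i=h^2_{k_{m_i}}$. Define
$$\psi_i(g)=I\big(X;\sqrt g\,X+\xi\mid Q_{k_{m_i}}\big),$$
and define $\psi_0$ in the same way with $Q_0$. The $Q$'s are nested and independent of the noise, so
$$a_{m_i}=\psi_{i-1}(g_i)-\psi_i(g_i).$$
The power constraint gives $0\le\psi_i(g)\le T\,C(gP)$. Hence $a_m\le4T\Gamma_m$ for every $m$.

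By Proposition 2(b) and $\psi_i(0)=0$, the ratio $\psi_i(g)/g$ is nonincreasing in $g$. Thus $\psi_i(g_i)/g_i\ge\psi_i(g_{i+1})/g_{i+1}$, and telescoping gives
$$\sum_{i=1}^q\frac{a_{m_i}}{g_iP}\le\frac{\psi_0(g_1)}{g_1P}\le\frac T{2\ln2}.$$
Since $C(x)\ge x/2$ on $[0,1]$, we have $g_iP\le8\Gamma_{m_i}$ whenever $m_i<0$. Therefore $\sum_{m<0}a_m/\Gamma_m\le4T/\ln2<6T$. ∎

## Appendix B: Proof of Theorem 3

### Part (a)

Fix an optimal point of (3). Group the nonempty classes by the value of $\lfloor\log_Gk_m\rfloor$, and call the weakest class of each group its *anchor*. There are at most $1+\log_GK$ anchors. A class $m$ with anchor $p$ has $k_m\le Gk_p$.

Class $m$ uses the partition of class $p$, with two changes. It releases only the portion $v_p/G$, and it caches each bit of $L_{p,s}$, $s<k_p$, with probability $1/(G(s+1))$. By (3a) and (3c), its memory is at most
$$\Big(1-\frac1G\Big)|u|+\frac MG\le M.$$

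By Lemma 2, the released bits are served at rate at most $\beta\Gamma_p/G$. The other bits are served as in (13). The coefficient $s$ there becomes $G(s+1)-1\le2Gs$ for $s<k_p$, and it becomes at most $k_m\le Gk_p$ for $s=k_p$. Hence, up to $o(1)$, class $m$ needs a single message of rate at most
$$y_p:=2Gr_p+\beta\Gamma_p/G .$$

Set $y_i=0$ when $i$ is not an anchor. Then
$$\|y\|\le2G\|r\|+\beta\,\frac{1+\log_GK}G.$$
The rate for class $m$ is at most $\sum_{i\le m}y_i$. By (2) and Lemma 1(a), $T_{\rm sep}\le4\|y\|$. Since $\beta+\|r\|=T_{LP}/3$, this proves (a).

### Part (b)

*The system.* Let $J=G^2$. For $j\in[J]$, put
$$s_j=(4G)^j,\qquad \gamma_j=\Gamma_{j-J-1}.$$
Thus $\gamma_{j+1}=4\gamma_j$ and $\gamma_J=1/8$. There are $N=s_J^2$ files, and $M=1/2$. The library consists of:

* a common-to-all subfile $W_0$ of rate $M$;
* for each $j\in[J]$, a sublibrary $j$, made of all subfiles of commonness level $\ell_j=N/s_j^2$, with equal rates and total size $s_j\gamma_j/G$.

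All other subfiles are empty. A file contains a fraction $1/s_j^2$ of sublibrary $j$, so this sublibrary has width $\gamma_j/(Gs_j)$.

Group $j$ consists of $s_j$ users with $C(h_k^2)=\gamma_j$. At $P=1$ it forms class $j-J-1$. The first $j$ groups contain $K_j\le2s_j$ users. The remaining $K-K_J$ users are placed in one class $m\ge0$ for which $\Gamma_m$ exceeds the size of the library.

*Joint coding.* We exhibit a feasible point of (3) at $P=1$. The core is $W_0$, and group $j$ releases a part of it of size $4\gamma_j$. Thus $\beta=4$ suffices.

Group $j$ assigns each sublibrary $i\le j$ to layer $s_i/G$, and each sublibrary $i>j$ to its last layer, $K_j$. Its layers use memory at most $\sum_{i\le j}\gamma_i\le2\gamma_j$, so (3c) holds. Since the width is subadditive, the right side of (3d) is at most
$$\sum_{i\le j}\frac{s_i}G\cdot\frac{\gamma_i}{Gs_i}+2s_j\sum_{i>j}\frac{\gamma_i}{Gs_i}\le\frac{4\gamma_j}{3G^2}+\frac{2\gamma_j}{G(G-1)}\le\frac{6\gamma_j}{G^2}.$$
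The additional class releases all of $W_0$ and takes $e_m=\mathbf R-u$. Hence $\|r\|\le6J/G^2=6$, and Theorem 2 gives $T^*(M,1)\le3(4+6)=30$.

*Separate coding.* Consider $s_J$ demand vectors, indexed by $t=0,\dots,s_J-1$. In vector $t$, the $i$-th user of group $j$ requests file $i+s_j\,(t\bmod s_j)$. The additional users request file 1. Let $a_j$ be the total rate of the messages $B_k$ with $k$ in group $j$, averaged over $t$.

Fix $j$ and a block of $s_j$ consecutive values of $t$. Let $B^{(i)}$ denote $(B_1,\dots,B_{K_j})$ under the $i$-th demand of the block, and let $b_i$ be its rate. Let $Z^{(i)}$ be the cache of the $i$-th user of group $j$. The pair $(Z^{(i)},B^{(i)})$ has entropy at most $M+b_i$. It also decodes $W_0$, which has rate $M$. By Fano's inequality,
$$H(Z^{(i)},B^{(i)}\mid W_0)\le b_i+o(1).$$

Together, the $s_j$ pairs decode $s_j^2$ distinct files. The fraction of sublibrary $j$ that lies in none of these files is
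$$\binom{N-s_j^2}{\ell_j}\Big/\binom N{\ell_j}\le\Big(1-\frac1{\ell_j}\Big)^{\ell_j}<\frac12 .$$
By the subadditivity of entropy, $\sum_ib_i\ge s_j\gamma_j/(2G)-o(1)$. Since $s_j$ divides $s_J$, we can average over a partition of the demand vectors into such blocks. This gives
$$a_1+\dots+a_j\ge\frac{\gamma_j}{2G}-o(1).$$
Dividing by $\gamma_j$ and summing over $j\in[J]$ yields
$$\frac43\sum_{j=1}^J\frac{a_j}{\gamma_j}\ge\frac J{2G}-o(1)=\frac G2-o(1). \tag{14}$$

Finally, (1) and the inequality $2^{2x}-1\ge2x\ln2$ give
$$PT\ge2\ln2\sum_k\frac{\rho_k(\mathbf d)}{h_k^2}$$
for every demand $\mathbf d$. Users of group $j$ have $h_k^2\le2\gamma_j$. Averaging over $t$ and using (14),
$$PT\ge\ln2\sum_{j=1}^J\frac{a_j}{\gamma_j}\ge\frac{3\ln2}8\,G-o(1).$$
Since $\frac38\ln2>\frac14$, letting $n\to\infty$ proves (b). ∎

## References

[1] Q. Yang, P. Hassanzadeh, D. Gündüz, and E. Erkip, "Centralized caching and delivery of correlated contents over Gaussian broadcast channels," arXiv:1906.09970, 2019.

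[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[5] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333, 2018.

[6] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798, 2017.

[7] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732, 2019.

[8] M. Mohammadi Amiri and D. Gündüz, "Caching and coded delivery over Gaussian broadcast channels for energy efficiency," arXiv:1712.03433, 2017.

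[9] J. Hachem, U. Niesen, and S. Diggavi, "Energy-efficiency gains of caching for interference channels," arXiv:1808.00653, 2018.

[10] E. Lampiris, J. Zhang, O. Simeone, and P. Elia, "Fundamental limits of wireless caching under uneven-capacity channels," arXiv:1908.04036, 2019.

[11] H. Joudeh, E. Lampiris, P. Elia, and G. Caire, "Fundamental limits of wireless caching under mixed cacheable and uncacheable traffic," arXiv:2002.07691, 2020.

[12] S. Saeedi Bidokhti, M. Wigger, and R. Timo, "Noisy broadcast networks with receiver caching," arXiv:1605.02317, 2016.

[13] S. Saeedi Bidokhti, M. Wigger, and A. Yener, "Benefits of cache assignment on degraded broadcast channels," arXiv:1702.08044, 2017.

[14] E. Tuncel, "Slepian-Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[15] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," arXiv:1404.6563, 2014.

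[16] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

[17] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, no. 2, 1978.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.
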